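\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\title{\bf Stackelberg Stochastic Differential Game with Vanishing Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In the Stackelberg game of Zheng and Shi, the follower sees a noisy observation of the state, and the leader sees the state noise as well. We ask what becomes of this game as the observation noise tends to zero. We assume compact convex control domains, bounded regular coefficients, an uncontrolled invertible diffusion and an injective observation function. The drift is affine and injective in the follower's control, and his cost is strongly convex in it. We prove that the leader's value converges, however the follower's ties are broken, to the value of a single control problem. In that problem the leader selects both controls, but the follower's expected remaining cost must never exceed the solution of an upper Isaacs equation. Neither Isaacs' condition nor a constraint qualification is required. A linear-quadratic example shows that the limit can differ from both the open-loop and the closed-loop value under exact observation. In this example, when the team optimum satisfies the constraint strictly, the error at noise level $\eps$ has exact order $\eps^{2/3}$.

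\section{Introduction}

In a Stackelberg game the leader (she) announces a strategy and the follower (he) answers it optimally. The outcome depends heavily on what the announced strategy may react to. Open-loop strategies are functions of the driving noise, as in Yong \cite{Yong02}, while closed-loop strategies react to the state. Bensoussan et al. \cite{BCS15} compare several such information structures.

Shi et al. \cite{SWX16} gave the follower a smaller filtration than the leader. Zheng and Shi \cite{ZS20} let this filtration be generated by a noisy observation $Y$ of the state, and allowed the leader to use both $Y$ and the state noise $W$. Their maximum principle for the leader is derived under the assumption that the Girsanov density is adapted to $Y$. Their verification theorem for the leader and their {\it linear-quadratic} (LQ for short) solution concern an observation drift that depends on time only. Other partially observed LQ games are treated in \cite{ZS20b,LMFZ22}.

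A different line of work concerns threats under exact observation. A leader who can infer the follower's action can often enforce her team optimum (Ba\c{s}ar and Olsder \cite{BO80}, Ba\c{s}ar \cite{B84}). The idea that threats are limited by the follower's minimax cost appears in Tolwinski \cite{T83} for deterministic Stackelberg games, and in Buckdahn et al. \cite{BCR04} for Nash payoffs of stochastic differential games. Similar constraints define contracting with limited commitment (Miao and Zhang \cite{MZ15}). The closest work to ours is Hern\'andez et al. \cite{HHHP24}; see also Li et al. \cite{LZZ26}. The authors of \cite{HHHP24} solve the closed-loop game in which both players see only the state. They also show, in one example, that a leader who sees both the state and its noise exactly can impose maximal effort. They leave the general study of that information structure aside.

In this paper we ask: {\it what is the limit of the game of \cite{ZS20} as the observation becomes exact?} The equilibrium in \cite{ZS20} is called open-loop, so one might expect the open-loop game with complete information. However, the law of $Y$ depends on the follower's control, and by comparing $Y$ with $W$ the leader can test what he does. Nor can one simply set the noise to zero, since commitment games may be discontinuous in the observation noise (Bagwell \cite{Bag95}). We know of no earlier study of this limit. Our contributions are as follows.

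(1) Under hypotheses {\bf(A1)}--{\bf(A3)} below, which are those listed in the abstract, the optimistic and pessimistic values of the leader have the same limit (Theorem 3.3). It is the value of a control problem with one inequality constraint at each time, and it does not depend on the observation function. The dynamics may be nonlinear in the state, and the density need not be adapted to $Y$.

(2) The constraint involves the {\it upper} Hamiltonian, as if the leader saw the follower's current action, although she is the one who commits first. The reason is that very short increments of $W$ remain her secret at every positive noise level (Lemma 3.3).

(3) For the LQ example of \cite{HHHP24}, with unit cost weights, we compute the limit and determine when it equals the team value (Theorem 4.1). When the team optimum satisfies the constraint strictly, we prove upper and lower error bounds of order $\eps^{2/3}$ (Theorem 4.2).

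Besides threats, we borrow three ideas: statistical review of an agent from Radner \cite{R85}, rapid randomization from Buckdahn et al. \cite{BLQ14}, and relaxed controls from \cite{FN84,ENJ87}.

Section 2 states the game and the limit problem. Section 3 proves the convergence, treating first the follower and then the leader. Section 4 deals with the LQ game, and Section 5 lists what remains open.

\section{Problem formulation}

Fix $T>0$. Let $W$ and $Y$ be independent standard Brownian motions on $(\Omega,\F,\PP)$, with values in $\R^n$ and $\R^{d_2}$. We write $\F_t^W$, $\F_t^Y$ and $\F_t$ for the augmented filtrations of $W$, $Y$ and $(W,Y)$. The control domains $U_i\subset\R^{m_i}$ are nonempty, compact and convex, and $U=U_1\times U_2$. The set $\U_1$ consists of the $U_1$-valued $\F_t^Y$-progressive processes, and $\U_2$ of the $U_2$-valued $\F_t$-progressive processes.

For $u=(u_1,u_2)\in\U_1\times\U_2$ and $\eps\in(0,1)$, the state and the observation satisfy
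\begin{align}
dx(t)&=b(t,x(t),u(t))\,dt+\sigma(t,x(t))\,dW(t),\qquad x(0)=x_0,\label{state}\\
Y(t)&=\frac1\eps\int_0^th(x(s))\,ds+W^u(t).\label{obs}
\end{align}
As in \cite{ZS20}, equation \eqref{obs} defines $W^u$, and $d\PP^u=Z^u(T)\,d\PP$, where
\[
Z^u(t)=\exp\Big\{\frac1\eps\int_0^th(x(s))^\top dY(s)-\frac1{2\eps^2}\int_0^t|h(x(s))|^2ds\Big\}.
\]
The costs of the follower ($i=1$) and the leader ($i=2$) are
\[
J_i^\eps(u)=\E^u\Big[\int_0^Tl_i(t,x(t),u(t))\,dt+G_i(x(T))\Big].
\]
The following hypotheses are in force throughout.

\medskip
{\bf(A1)} $b(t,x,u)=b_0(t,x,u_2)+B(t,x,u_2)u_1$, and $\sigma$ is an invertible $n\times n$ matrix. The functions $b_0,B,\sigma,\sigma^{-1},l_1,l_{1u_1},l_2,G_2$ are bounded and Lipschitz in all arguments, and $G_1\in C_b^3(\R^n)$.

{\bf(A2)} For some $\mu>0$, $B^\top B\ge\mu I$ and $l_1-\frac\mu2|u_1|^2$ is convex in $u_1$.

{\bf(A3)} $h:\R^n\to\R^{d_2}$ is Lipschitz and injective.
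\medskip

The function $h$ may be bounded, as in \cite{ZS20}, or linear. Stopping when $|x|$ reaches a large level gives $\E[Z^u\log Z^u]\le C/\eps^2$ uniformly in the level. Hence $Z^u$ is a martingale, and $(W,W^u)$ is an $\F_t$-Brownian motion under $\PP^u$.

\medskip
{\bf Problem of the follower.} Given $u_2\in\U_2$, minimize $J_1^\eps(\cdot,u_2)$ over $\U_1$. A minimizer need not exist or be unique, so for $\eta>0$ we set
\[
\mathcal R_\eps^\eta(u_2)=\Big\{u_1\in\U_1:\ J_1^\eps(u_1,u_2)\le\inf_{\U_1}J_1^\eps(\cdot,u_2)+\eta\Big\}.
\]

{\bf Problem of the leader.} Minimize $J_2^\eps$, anticipating such a response. Her optimistic and pessimistic values are
\[
V_\eps^-=\sup_{\eta>0}\ \inf_{u_2\in\U_2}\ \inf_{u_1\in\mathcal R_\eps^\eta(u_2)}J_2^\eps(u),\qquad
V_\eps^+=\inf_{\eta>0}\ \inf_{u_2\in\U_2}\ \sup_{u_1\in\mathcal R_\eps^\eta(u_2)}J_2^\eps(u).
\]
We have $V_\eps^-\le V_\eps^+$. If an equilibrium in the sense of \cite{ZS20} exists, the leader's equilibrium cost lies between these two numbers.

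To state the limit problem, define
\[
H(t,x,p)=\min_{u_1\in U_1}\max_{u_2\in U_2}\{p\cdot b+l_1\},\qquad
\underline H(t,x,p)=\min_{u\in U}\{p\cdot b+l_1\}.
\]
Let $w$ solve the upper Isaacs equation
\begin{equation}\label{isaacs}
w_t+\tfrac12{\rm tr}(\sigma\sigma^\top w_{xx})+H(t,x,w_x)=0,\qquad w(T,\cdot)=G_1,
\end{equation}
and let $\underline w$ solve the same equation with $\underline H$ in place of $H$. Each equation has a unique solution that is bounded and H\"older continuous together with its derivatives in $t$, $x$ and $xx$. This follows from the linear theory in \cite[Chapter IV]{LSU68}. Indeed, the linear evolution satisfies $\|\nabla P_{t,s}\phi\|_\infty\le C(s-t)^{-1/2}\|\phi\|_\infty$, and both Hamiltonians are uniformly Lipschitz in $p$. So Duhamel's formula is a contraction in a time-weighted $C_b^1$ norm. At the fixed point the source is bounded, hence the gradient is H\"older continuous, and Schauder's estimate applies.

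A {\it plan} consists of a filtered probability space with filtration $\G_t$, a $\G_t$-Brownian motion, and a progressive process $m(t)$ of probability measures on $U$. Its state solves \eqref{state}, driven by that Brownian motion, with drift $b(t,x,m(t))$. Here $\phi(t,x,m)$ means $\int\phi(t,x,u)\,m(du)$. Its costs $J_i(m)$ are defined in the same way. We call a plan {\it sustainable} if
\begin{equation}\label{sust}
\E\Big[\int_t^Tl_1(s,x(s),m(s))\,ds+G_1(x(T))\,\Big|\,\G_t\Big]\le w(t,x(t))\quad\text{a.s., for each }t\in[0,T].
\end{equation}

{\bf Limit problem.} Find $V_*=\inf\{J_2(m):\ m\text{ is a sustainable plan}\}$.

\section{Convergence of the Stackelberg value}

Constants $C$ do not depend on $\eps$ or on the controls, and $o(1)$ tends to zero with $\eps$, uniformly in the controls. Two elementary facts are used repeatedly. First, since $b$ and $\sigma$ are bounded, the state laws of all plans are tight in $C([0,T];\R^n)$, and $\E\sup_t|x(t)|^2\le C$. Second, if two admissible pairs agree before a stopping time $\tau$, then their states and densities agree up to $\tau$, and their measures agree on $\F_\tau$.

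\subsection{The problem of the follower}

Set $g=w-\underline w$ and
\[
e(t,x,u)=w_x\cdot b+l_1-H(t,x,w_x),\qquad f(t,x,u)=\underline w_x\cdot b+l_1-\underline H(t,x,\underline w_x).
\]
The functions $e$ and $f$ are bounded, uniformly continuous, and Lipschitz in $(x,u)$. Moreover $e$ is $\mu$-strongly convex in $u_1$, and $\min_uf=0$. By It\^o's formula, for any plan the left side of \eqref{sust} equals
\begin{equation}\label{ito}
w(t,x(t))+\E\Big[\int_t^Te\,ds\,\Big|\,\G_t\Big]=\underline w(t,x(t))+\E\Big[\int_t^Tf\,ds\,\Big|\,\G_t\Big].
\end{equation}
Thus a plan is sustainable exactly when $\E[\int_t^Te\,ds\,|\,\G_t]\le0$ for all $t$. An admissible pair is a plan under $\PP^u$, so
\begin{equation}\label{J1}
J_1^\eps(u)=w(0,x_0)+\E^u\int_0^Te(t,x(t),u(t))\,dt.
\end{equation}

\begin{lemma}
{\rm(i)} There are a continuous $U_1$-valued map $a^*(t,x)$ and a Borel probability kernel $\nu^*(t,x;du_2)$ on $U_2$ such that
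\begin{equation}\label{saddle}
e(t,x,a^*(t,x),u_2)\le0\quad\forall u_2\in U_2,\qquad\int e(t,x,u_1,u_2)\,\nu^*(t,x;du_2)\ge0\quad\forall u_1\in U_1.
\end{equation}
{\rm(ii)} There is $T_*\in[0,T]$ such that $g>0$ on $[0,T_*)\times\R^n$ and $g=0$ on $[T_*,T]\times\R^n$. If $T_*<T$, then on $[T_*,T]$ the map $a^*$ is uniformly Lipschitz in $x$, and
\begin{equation}\label{dominant}
e(t,x,u)\ge\frac\mu2|u_1-a^*(t,x)|^2\quad\text{for all }u\in U.
\end{equation}
\end{lemma}

\begin{proof}
We have $\min_{u_1}\max_{u_2}e=0$. By strong convexity the minimizer $a^*$ is unique, and hence continuous. Since $e$ is convex in $u_1$, the minimax theorem gives $\max_\nu\min_{u_1}\int e\,d\nu=0$. A measurable selection of maximizers gives $\nu^*$.

Write $\underline H(t,x,w_x)-\underline H(t,x,\underline w_x)=c(t,x)\cdot g_x$ with $c$ bounded. Subtracting the equations for $w$ and $\underline w$ gives
\[
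g_t+\tfrac12{\rm tr}(\sigma\sigma^\top g_{xx})+c\cdot g_x=\min_ue\le0,\qquad g(T,\cdot)=0.
\]
Hence $g\ge0$. By the strong maximum principle, a zero of $g$ at time $t$ forces $g=0$ on $[t,T]\times\R^n$. Let $T_*$ be the infimum of such times.

If $T_*<T$, the equation gives $\min_ue=0$ on $[T_*,T]\times\R^n$. By \eqref{saddle}, $a^*$ then minimizes $e(t,x,\cdot,u_2)$, with value zero, for every $u_2$. Strong convexity yields \eqref{dominant}. It also yields the Lipschitz property, because $e_{u_1}$ is Lipschitz in $x$.
\end{proof}

The next estimator does not use the controls, so it remains accurate after any deviation.

\begin{lemma}
For each $\eps$ there is a continuous $\F_t^Y$-adapted process $\hat x$, the same for all controls, with $\hat x(0)=x_0$ and
\[
\E^u\big[1\wedge\sup_t|\hat x(t)-x(t)|\big]=o(1).
\]
\end{lemma}

\begin{proof}
For $s<0$ put $Y(s)=sh(x_0)/\eps$, $x(s)=x_0$ and $W^u(s)=0$. Then
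\[
\hat h(t):=Y(t)-Y(t-\eps)=\frac1\eps\int_{t-\eps}^th(x(s))\,ds+W^u(t)-W^u(t-\eps).
\]
By tightness, $\sup_t|\hat h(t)-h(x(t))|\to0$ in $\PP^u$-probability, uniformly in $u$. For $R>|x_0|$, the restriction of $h$ to $\{|x|\le R\}$ has a continuous inverse. Extend this inverse to a continuous compactly supported map $\psi_R$ on $\R^{d_2}$. Then
\[
\limsup_{\eps\to0}\ \sup_u\E^u\big[1\wedge\sup_t|\psi_R(\hat h(t))-x(t)|\big]\le C/R^2.
\]
Take $\hat x=\psi_{R(\eps)}(\hat h)$, where $R(\eps)\to\infty$ slowly enough.
\end{proof}

\begin{theorem}
Let {\bf(A1)}--{\bf(A3)} hold. Suppose that $\eps_j,\eta_j\to0$, $u_2^j\in\U_2$ and $u_1^j\in\mathcal R_{\eps_j}^{\eta_j}(u_2^j)$. Then, along a subsequence, the law of the state and both costs converge to those of a sustainable plan.
\end{theorem}

\begin{proof}
We drop the index $j$. Fix $t$ and $A\in\F_t^Y$. Let the follower switch to $a^*(s,\hat x(s))$ on $[t,T]\times A$, and call the new pair $u'$. By \eqref{saddle} and Lemma 3.2, we have $\E^{u'}[1_A\int_t^Te\,ds]\le o(1)$ along $u'$. The two pairs agree before the stopping time $t1_A+T1_{A^c}$. Hence \eqref{J1} and $\eta$-optimality give
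\begin{equation}\label{quit}
\E^u\Big[\Phi\int_t^Te(s,x(s),u(s))\,ds\Big]\le\eta+o(1)
\end{equation}
for $\Phi=1_A$, uniformly in $A$. Integrating over level sets extends \eqref{quit} to all $\F_t^Y$-measurable $\Phi$ with values in $[0,1]$.

Let $m(s)$ be a progressive version of the conditional law of $u(s)$ given $\F_s^Y$ under $\PP^u$. For such $\Phi$, for $r\ge t$, and for bounded uniformly continuous $\phi$,
\begin{equation}\label{project}
\E^u\Big[\Phi\int_t^r\phi(s,x,u)\,ds\Big]=\E^u\Big[\Phi\int_t^r\phi(s,x,m)\,ds\Big]+o(1).
\end{equation}
Indeed, the equality is exact when $x$ is replaced by $\hat x$.

Regard $m$ as the measure $m(s,du)\,ds$ on the compact set $[0,T]\times U$. The laws of $(x,m)$ are tight, so a subsequence converges to a law $\PP_*$. Let $\Psi$ be a continuous $[0,1]$-valued functional of $(x,m)$ restricted to $[0,t]$. Then $\Phi=\Psi(\hat x,m)$ is $\F_t^Y$-measurable, and $\Phi-\Psi(x,m)\to0$ in probability.

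For $\varphi\in C_c^\infty(\R^n)$, put $L\varphi=b\cdot\varphi_x+\frac12{\rm tr}(\sigma\sigma^\top\varphi_{xx})$. It\^o's formula, \eqref{quit} and \eqref{project} give in the limit
\[
\E_*\Big[\Psi\Big(\varphi(x(r))-\varphi(x(t))-\int_t^rL\varphi(s,x,m)\,ds\Big)\Big]=0,\qquad
\E_*\Big[\Psi\int_t^Te(s,x,m)\,ds\Big]\le0.
\]
By the first relation, $\int\sigma^{-1}(dx-b(s,x,m)\,ds)$ is a Brownian motion in the canonical filtration, so $\PP_*$ defines a plan. By the second, this plan is sustainable. The costs converge by \eqref{project} with $\Phi=1$.
\end{proof}

\subsection{The problem of the leader}

We first construct a punishment. Choose a Borel map $\chi$ such that $\chi(t,x,\zeta)$ has law $\nu^*(t,x;\cdot)$ when $\zeta$ is standard normal. Put $\rho=\eps^4$ and $I_j=[(j+1)\rho,(j+2)\rho)$ for $j\ge0$. With $W^1$ the first coordinate of $W$, define $v^\eps\in\U_2$ by
\[
v^\eps(t)=\chi(j\rho,\hat x(j\rho),\zeta_j)\quad\text{for }t\in I_j,\qquad
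\zeta_j=\frac{W^1((j+1)\rho)-W^1(j\rho)}{\sqrt\rho},
\]
and let $v^\eps$ be any constant on $[0,\rho)$.

\begin{lemma}
Let $\tau\le T_*$ be an $\F_t$-stopping time, and let $u$ be an admissible pair with $u_2=v^\eps$ on $[\tau,T_*)$. Then $\E^u\int_\tau^{T_*}e(t,x,u)\,dt\ge-o(1)$, uniformly in $\tau$ and $u$.
\end{lemma}

\begin{proof}
Up to a set of length at most $3\rho$, the interval $[\tau,T_*)$ is the union of the $I_j$ with $\tau\le j\rho\le T_*-2\rho$. By Lemma 3.2, the expectation therefore differs by $o(1)$ from $\sum_j\E^uX_j$. Here the sum runs over $(j+2)\rho\le T_*$, and
\[
X_j=1_{\{\tau\le j\rho\}}\int_{I_j}e\big(j\rho,\hat x(j\rho),u_1(t),v^\eps(t)\big)\,dt.
\]
Let $d\mathbb Q_j=Z^u(j\rho)\,d\PP$. Under $\mathbb Q_j$, the variable $\zeta_j$ is standard normal and independent of $\F_{j\rho}\vee\F_T^Y$. Everything else in $X_j$ is measurable with respect to that $\sigma$-field. So \eqref{saddle} gives $\E^{\mathbb Q_j}X_j\ge0$.

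On $\F_{(j+2)\rho}$, the relative entropy of $\PP^u$ with respect to $\mathbb Q_j$ is
\[
\frac1{2\eps^2}\E^u\int_{j\rho}^{(j+2)\rho}|h(x(t))|^2dt\le C\eps^2.
\]
Since $|X_j|\le C\rho$, Pinsker's inequality gives $\E^uX_j\ge-C\rho\eps$. It remains to sum over $j$.
\end{proof}

Next we replace a sustainable plan by one that the follower can carry out, and that he strictly prefers to an early punishment. Fix $K>0$ with $f\le K$ and $g\le KT$. For $\lambda\in(0,1)$ put
\[
S_\lambda(t,x)=\frac{\lambda\,g(t,x)^2}{2KT}.
\]
A {\it simple plan} is a control $\tilde u(t)=F_k(W(t_1),\dots,W(t_k))$, $t\in[t_k,t_{k+1})$, where $0=t_0<\dots<t_N=T$ and the maps $F_k$ are Lipschitz and $U$-valued. We denote its state by $\tilde x$ and write $\tilde e(t)=e(t,\tilde x(t),\tilde u(t))$.

\begin{lemma}
For every $\lambda\in(0,1)$ and $\eta>0$, there is a simple plan with $J_2(\tilde u)\le V_*+C\lambda+\eta$ such that
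\begin{equation}\label{slack}
\E\Big[\int_\tau^T\tilde e(t)\,dt+S_\lambda(\tau,\tilde x(\tau))\Big]\le\eta
\end{equation}
for every stopping time $\tau\le T$ of every filtration in which $W$ is a Brownian motion. The constant $C$ does not depend on $\lambda$ or $\eta$.
\end{lemma}

\begin{proof}
For a plan, put $\xi(t)=\int_t^Te\,ds+S_\lambda(t,x(t))$, and call $\sup_\tau\E\xi(\tau)$ its stopping value. Let $\eta'$ be a sufficiently small fixed multiple of $\eta$. Sustainable plans exist by Theorem 3.1. We start from one with $J_2\le V_*+\eta'$.

{\it Step 1: making the constraint strict.} Let $\pi$ be a probability measure with support $U$. Let $m^\flat(t,x)$ be the probability measure proportional to $\exp\{-kf(t,x,u)\}\pi(du)$. It is Lipschitz in $x$ in total variation. Since $\min_uf=0$ and $f$ is uniformly Lipschitz in $u$, a large $k$ gives $f(t,x,m^\flat(t,x))\le\eta'/T$ everywhere.

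Adjoin an independent time $\theta$ that has density $\lambda/T$ on $[0,T]$ and is infinite otherwise. Enlarge the filtration progressively by $\theta$, and switch to the feedback $m^\flat$ at time $\theta$. This changes $J_2$ by at most $C\lambda$.

For the original plan, put $D(t)=\E[\int_t^Tf\,ds\,|\,\G_t]$. By \eqref{ito}, $D(t)\le g(t,x(t))$. On $\{\theta>t\}$, the corresponding quantity $D'(t)$ of the new plan satisfies
\[
D'(t)\le D(t)-\frac\lambda T\,\E\Big[\int_t^T(s-t)f\,ds\,\Big|\,\G_t\Big]+\eta'\le D(t)-\frac{\lambda D(t)^2}{2KT}+\eta'.
\]
The second inequality holds because a function with values in $[0,K]$ and integral $D$ has first moment about $t$ at least $D^2/(2K)$. The map $D\mapsto D-\lambda D^2/(2KT)$ is nonnegative and increasing on $[0,KT]$. Hence $D'\le g-S_\lambda+\eta'$. This also holds on $\{\theta\le t\}$, where $D'\le\eta'$.

By \eqref{ito}, the conditional expectation of $\xi(t)$ at time $t$ is at most $\eta'$ for the new plan. Approximating stopping times from above by discrete ones, we see that its stopping value is at most $\eta'$.

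{\it Step 2: ordinary controls.} The chattering lemma \cite{FN84,ENJ87} states that a relaxed control is the limit in probability, for weak convergence on $[0,T]\times U$, of adapted $U$-valued controls that are constant on the cells of deterministic grids. As $\sigma$ is uncontrolled, Gronwall's inequality gives convergence of the states in mean square, uniformly in time. So $J_2$ converges, and $\xi$ converges uniformly in $L^1$.

At an expense of $\eta'$, we may therefore assume that the control takes a $\G_{t_k}$-measurable value $u^k$ on $[t_k,t_{k+1})$. Refine the grid so that its mesh $\delta$ satisfies $C\sqrt\delta\le\eta'$. Making $u^0$ deterministic then costs at most $\eta'$. So does rounding any stopping time up to the grid, for any plan. From now on we keep this grid and consider only stopping times with values in it.

{\it Step 3: Lipschitz functions.} We use the following consequence of backward induction.

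\smallskip
(S) {\it Let the rewards be functions of a random element $X$, and let $\G_k'\subset\G_k\cap\sigma(X)$ be two discrete filtrations. If the law of $X$ given $\G_k$ is $\G_k'$-measurable for each $k$, then the two optimal stopping values coincide.}
\smallskip

Passing to the filtration generated by the Brownian motion and the $u^k$ does not increase the stopping value. By successive disintegration, their joint law is realized by a Brownian motion $\bar W$, independent standard normal variables $z_k$, and Borel maps
\[
u^k=F_k(\bar W(\cdot\wedge t_k),z_1,\dots,z_k).
\]
By (S) with $X=(\bar W,u)$, revealing $z_k$ at time $t_k$ leaves the stopping value unchanged. Approximate each $F_k$ in $L^2$ by a Lipschitz function of $z_1,\dots,z_k$ and finitely many values of $\bar W$ on $[0,t_k]$, and project it onto the convex set $U$. A close enough approximation changes $J_2$ and the stopping value by at most $\eta'$.

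{\it Step 4: removing the extra variables.} Let $W'$ be a Brownian motion independent of $\bar W$, and let $r>0$ be small. Realize $z_k$ as the normalized increment of the first coordinate of $W'$ over $[t_k-r,t_k]$. By (S) with $X=(\bar W,z)$, the filtration of $(\bar W,W')$ gives the same stopping value.

Define a Brownian motion $W$ by $dW=dW'$ on these short intervals and $dW=d\bar W$ elsewhere. Replace $\bar W$ by $W$, both in the state equation and in the maps $F_k$. The resulting changes in $J_2$ and in $\xi$, the latter uniformly in $L^1$, tend to zero with $r$. Each $z_k$ is a linear function of two values of $W$. So the control is now a simple plan, on the grid of all its sampling times.

Restricting to the filtration of $W$ does not increase the stopping value. By (S) with $X=W$, every filtration in which $W$ is a Brownian motion gives the same value. Undoing the rounding of Step 2 proves \eqref{slack}.
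\end{proof}

\begin{theorem}
Let {\bf(A1)}--{\bf(A3)} hold. Then $\limsup_{\eps\to0}V_\eps^+\le V_*$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and $\eta$, and take the simple plan of Lemma 3.4. The pair $(\tilde x,\tilde u)$ is a functional of $W$. So the leader can compute it, and its law is the same under every $\PP^u$. For $\kappa>0$ she announces
\begin{equation}\label{strategy}
\tau=T_*\wedge\inf\{t:|\hat x(t)-\tilde x(t)|\ge\kappa\},\qquad
u_2(t)=\begin{cases}v^\eps(t),&t\in[\tau,T_*),\\ \tilde u_2(t),&\text{otherwise.}\end{cases}
\end{equation}

{\it Step 1: the follower can comply.} We claim that, for each fixed $\kappa$,
\begin{equation}\label{comply}
\limsup_{\eps\to0}\ \inf_{\U_1}J_1^\eps(\cdot,u_2)\le w(0,x_0)+\E\int_0^T\tilde e\,dt.
\end{equation}
Divide each $[t_k,t_{k+1}]$ into $M$ equal cells $[r_i,r_{i+1}]$. Starting from $\hat W_0=0$, define recursively $\hat u^k=F_k(\hat W_1,\dots,\hat W_k)$ and
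\[
\hat W_{k+1}=\hat W_k+\sum_i\sigma^{-1}(r_i,\hat x(r_i))\big[\hat x(r_{i+1})-\hat x(r_i)-b(r_i,\hat x(r_i),\hat u^k)(r_{i+1}-r_i)\big].
\]
Let $u_1\in\U_1$ be the first component of $\hat u^k$ on $[t_k,t_{k+1})$.

Consider first the pair $(u_1,\tilde u_2)$. With the true state and controls in place of $\hat x$ and $\hat u^k$, the sum differs from $W(t_{k+1})-W(t_k)$ by at most $CM^{-1/2}$ in $L^2$. By Lemma 3.2 and induction on $k$, $\hat W_k-W(t_k)\to0$ in probability as $\eps\to0$ and then $M\to\infty$. In the same limit $u_1-\tilde u_1\to0$ and $\sup_t|x-\tilde x|\to0$. Hence the probability of $\{\tau<T_*\}$ tends to zero.

Outside this event, $(u_1,\tilde u_2)$ and $(u_1,u_2)$ have the same controls, state and density. Since $e$ is bounded, \eqref{comply} follows from \eqref{J1}.

{\it Step 2: undetected deviations do not pay.} Let $u_1\in\U_1$ be arbitrary. Put $\Delta=x-\tilde x$, and let $b^\Delta=b(t,x,u)-b(t,\tilde x,\tilde u)$ be its drift. By Lemma 3.2 and the moment bound,
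\begin{equation}\label{close}
\E^u\sup_{t\le\tau}|\Delta(t)|\le\kappa+o(1).
\end{equation}
Put $\tilde B=B(t,\tilde x,\tilde u_2)$ and $\vartheta=\tilde B(\tilde B^\top\tilde B)^{-1}e_{u_1}(t,\tilde x,\tilde u)$. By {\bf(A2)}, $\vartheta$ is a bounded $\F_t^W$-adapted process, and $\tilde B^\top\vartheta=e_{u_1}(t,\tilde x,\tilde u)$. For $t<\tau$ we have $u_2=\tilde u_2$, so strong convexity gives
\[
e(t,x,u)\ge\tilde e+\vartheta\cdot b^\Delta+\frac\mu2|u_1-\tilde u_1|^2-C|\Delta|.
\]
For a bounded $\F_t^W$-adapted step process $\vartheta'=\sum_i\vartheta_i1_{[s_i,s_{i+1})}$, optional stopping yields
\[
\E^u\int_0^\tau\vartheta'\cdot b^\Delta\,dt=\sum_i\E^u\big[\vartheta_i\cdot\big(\Delta(s_{i+1}\wedge\tau)-\Delta(s_i\wedge\tau)\big)\big].
\]
Together with \eqref{close}, this shows that
\[
\Big|\E^u\int_0^\tau\vartheta\cdot b^\Delta\,dt\Big|\le C\,\E\int_0^T|\vartheta-\vartheta'|\,dt+C_{\vartheta'}(\kappa+o(1)).
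\]
Choose $\vartheta'$ close to $\vartheta$, and then fix $\kappa$ small. Apply Lemma 3.3 on $[\tau,T_*)$ and \eqref{dominant} on $[T_*,T]$. For all small $\eps$ and all $u_1$ we obtain
\begin{equation}\label{lower}
\E^u\int_0^Te\,dt\ge\E^u\int_0^\tau\tilde e\,dt+\frac\mu2Q-\eta,
\end{equation}
where
\[
Q=\E^u\int_0^\tau|u_1-\tilde u_1|^2dt+\E^u\int_{T_*}^T|u_1-a^*(t,x)|^2dt.
\]

{\it Step 3: every good response is close to the plan.} Let $\eps$ be small and $u_1\in\mathcal R_\eps^\eta(u_2)$. By \eqref{comply}, the left side of \eqref{lower} is at most $\E\int_0^T\tilde e\,dt+2\eta$. Applying \eqref{slack} under $\PP^u$, we get
\begin{equation}\label{key}
\E^uS_\lambda(\tau,\tilde x(\tau))+\frac\mu2Q\le4\eta.
\end{equation}
The function $S_\lambda$ has a positive minimum on each compact subset of $[0,T_*)\times\R^n$, and $\E\sup_t|\tilde x|^2\le C$. Hence \eqref{key} implies $\E^u(T_*-\tau)\le\omega_\lambda(\eta)$. Here $\omega_\lambda$ depends only on $\lambda$ and the data, and $\omega_\lambda(\eta)\to0$ as $\eta\to0$.

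Next, \eqref{slack} at the constant time $T_*$ and \eqref{dominant} give
\[
\E\int_{T_*}^T|\tilde u_1-a^*(t,\tilde x)|^2dt\le2\eta/\mu.
\]
These bounds and the Lipschitz property of $a^*$ on $[T_*,T]$ show that, for every $t$,
\[
\E^u\int_0^t|u-\tilde u|^2ds\le C\big(\eta+\omega_\lambda(\eta)\big)+C\int_0^t\E^u|\Delta(s)|^2ds.
\]
By the state equation and Gronwall's inequality, both $\E^u\sup_t|\Delta|^2$ and $\E^u\int_0^T|u-\tilde u|^2dt$ are at most $C(\eta+\omega_\lambda(\eta))$. Therefore
\[
J_2^\eps(u)\le V_*+C\lambda+\eta+C\big(\eta+\omega_\lambda(\eta)\big)^{1/2}.
\]
This holds for every $u_1\in\mathcal R_\eps^\eta(u_2)$, so the right side bounds $\limsup_{\eps\to0}V_\eps^+$. Let $\eta\to0$ and then $\lambda\to0$.
\end{proof}

The two theorems combine into our main result.

\begin{theorem}
Let {\bf(A1)}--{\bf(A3)} hold, with $U_1,U_2$ compact and convex. Then the {\bf Limit problem} has an optimal plan, and
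\[
\lim_{\eps\to0}V_\eps^-=\lim_{\eps\to0}V_\eps^+=V_*.
\]
\end{theorem}

\begin{proof}
By the definition of $V_\eps^-$, there are pairs with $u_1\in\mathcal R_\eps^\eps(u_2)$ and $J_2^\eps(u)\le V_\eps^-+\eps$. Apply Theorem 3.1 along a sequence that realizes $\liminf V_\eps^-$. This gives a sustainable plan $m$ with
\[
V_*\le J_2(m)\le\liminf_{\eps\to0}V_\eps^-\le\limsup_{\eps\to0}V_\eps^+\le V_*,
\]
where the last inequality is Theorem 3.2.
\end{proof}

\begin{remark}
The order of $\min$ and $\max$ in $H$ matters. Take $n=1$, $b=u_1$, $\sigma=1$, $U_1=U_2=[-1,1]$, $l_1=-l_2=(u_1-u_2)^2$ and $G_1=G_2=0$. Then $w=T-t$ and $V_*=-T$. The opposite order would give $0$. That is also the leader's value whenever the follower can compute her current action.
\end{remark}

\section{An LQ Stackelberg game with vanishing observation noise}

We add a noisy observation to the example of \cite[Section 2]{HHHP24}, with unit cost weights. Let $n=d_2=1$, $h(x)=x$, $\sigma>0$, $U_1=[0,\beta]$ and $U_2=[-\alpha,\alpha]$, where $\alpha,\beta>1$. The state and the costs are
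\[
dx=(u_1+u_2)\,dt+\sigma\,dW,\quad x(0)=0,\qquad J_i^\eps=\E^u\Big[\frac12\int_0^Tu_i^2\,dt-x(T)\Big].
\]
Equivalently, $l_i=\frac12u_i^2-u_1-u_2$ and $G_i=0$. In this form {\bf(A1)}--{\bf(A3)} hold.

If the leader could dictate both controls, she would choose $(\beta,1)$ and obtain $V_{\rm team}=-(\beta+\frac12)T$. In fact,
\begin{equation}\label{loss}
J_2^\eps(u)-V_{\rm team}=\E^u\int_0^T\Big[(\beta-u_1)+\frac12(u_2-1)^2\Big]dt.
\end{equation}
In the open-loop game with complete information, both controls are $\F_t^W$-adapted processes. There the follower always answers $u_1=1$, and the value is $V_{\rm OL}=-\frac32T$.

\subsection{The problem of the follower}

Equation \eqref{isaacs} gives $w=(\alpha-\frac12)(T-t)$, so $e=\frac12(u_1-1)^2-u_2-\alpha$. Put
\[
d=-e(\beta,1)=1+\alpha-\tfrac12(\beta-1)^2.
\]

\begin{theorem}
In this game,
\[
\lim_{\eps\to0}V_\eps^\pm=V_*=T\min\Big\{\tfrac12u_2^2-u_1-u_2:\ u\in U,\ \tfrac12(u_1-1)^2\le u_2+\alpha\Big\}.
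\]
We always have $V_*<V_{\rm OL}$. Moreover, $V_*=V_{\rm team}$ if and only if $d\ge0$.
\end{theorem}

\begin{proof}
Constant controls with $e\le0$ are sustainable. Conversely, average a sustainable control over time and probability. Since $e$ and $l_2$ are convex, the result is a constant control with $e\le0$ and no larger cost. Theorem 3.3 now gives the formula. The pair $(1+r,1)$ is feasible for small $r>0$, so $V_*<V_{\rm OL}$. Finally, $(\beta,1)$ is the only minimizer of $l_2$ on $U$.
\end{proof}

At a positive noise level, deviations close to $T$ cannot be detected in time.

\begin{lemma}
There is $c>0$ such that $V_\eps^-\ge V_{\rm team}+c\,\eps^{2/3}$ for all small $\eps$.
\end{lemma}

\begin{proof}
Let $u_1\in\mathcal R_\eps^\eta(u_2)$ and $\delta<T$. Let $u'$ be obtained from $u$ by setting $u_1=1$ on $[T-\delta,T]$. The two states agree until $T-\delta$ and differ by at most $\beta\delta$ afterwards. So the relative entropy of $\PP^u$ with respect to $\PP^{u'}$ is at most $\beta^2\delta^3/(2\eps^2)$. The two measures agree on $\F_{T-\delta}$. By $\eta$-optimality and Pinsker's inequality,
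\[
\frac12\E^u\int_{T-\delta}^T(u_1-1)^2dt\le\eta+(\E^u-\E^{u'})\int_{T-\delta}^Tu_2\,dt\le\eta+\alpha\beta\delta\,\frac{\delta^{3/2}}\eps.
\]
Take $\delta=c_0\eps^{2/3}$, where $\alpha\beta c_0^{3/2}=(\beta-1)^2/16$, and take $\eta\le\delta(\beta-1)^2/16$. The Cauchy--Schwarz inequality gives $\E^u\int_{T-\delta}^T(u_1-1)\,dt\le\delta(\beta-1)/2$. By \eqref{loss}, $J_2^\eps(u)-V_{\rm team}\ge\delta(\beta-1)/2$.
\end{proof}

\begin{remark}
In the closed-loop game of \cite{HHHP24}, both controls are functionals of the exactly observed state. The same deviation then has relative entropy at most $\beta^2\delta/(2\sigma^2)$. So the proof above works with a fixed $\delta$, and the closed-loop value is strictly larger than $V_{\rm team}$. For $d\ge0$, the limit $V_*$ is therefore strictly below both the open-loop and the closed-loop value.
\end{remark}

\subsection{The problem of the leader}

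To match Lemma 4.1, the leader tests more often and more severely as $T$ approaches.

\begin{theorem}
Suppose that $d>0$. There are constants $c,C>0$ such that, for all small $\eps$,
\[
c\,\eps^{2/3}\le V_\eps^--V_*\le V_\eps^+-V_*\le C\eps^{2/3}.
\]
\end{theorem}

\begin{proof}
Here $V_*=V_{\rm team}$, so the first inequality is Lemma 4.1. Choose $q\in(0,1)$ close to $1$ and $\gamma>0$ small, so that
\begin{equation}\label{q}
(\beta-1)\big[2\gamma/q+\beta(q^{-2}-1)\big]\le d/2.
\end{equation}
Put $\delta_k=Tq^k$ and $T_k=T-\delta_k$, and let $N$ be the first index with $\delta_N\le\eps^{2/3}$. Then $\delta_N>q\eps^{2/3}$. With $\tilde x(t)=(\beta+1)t+\sigma W(t)$, define
\[
\Theta_k=\frac1{T_k-T_{k-1}}\Big[\int_{T_{k-1}}^{T_k}\tilde x\,dt-\eps\big(Y(T_k)-Y(T_{k-1})\big)\Big],\qquad1\le k\le N.
\]
Let $\tau$ be the first $T_k$ with $\Theta_k>\gamma\delta_k$, and let $\tau=T$ if there is none. The leader plays $1$ before $\tau$ and $-\alpha$ afterwards.

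Fix $u_1\in\U_1$. The shortfall $\Delta(t)=\int_0^t(\beta-u_1)\,ds$ is nondecreasing and $\beta$-Lipschitz, and it equals $\tilde x-x$ up to $\tau$. On $\{\tau\ge T_k\}$, the statistic $\Theta_k$ is the average of $\Delta$ over $[T_{k-1},T_k]$ plus the noise
\[
n_k=-\eps\,\frac{W^u(T_k)-W^u(T_{k-1})}{T_k-T_{k-1}},\qquad\E^un_k^2\le C\eps^2/\delta_k.
\]
Put $\Xi=\sum_{k\le N}(|n_k|-\gamma\delta_k)^+$. Since $(|n|-a)^+\le n^2/a$ for $a>0$,
\begin{equation}\label{Xi}
\E^u\Xi\le C\sum_{k\le N}\eps^2/\delta_k^2\le C\eps^{2/3}.
\end{equation}

If the first $k$ tests are passed, then $\Delta(T_{k-1})\le2\gamma\delta_k+\Xi$. So, if $\tau=T_k$ with $k\ge2$,
\[
\Delta(\tau)\le2\gamma\delta_{k-1}+\Xi+\beta(\delta_{k-2}-\delta_k).
\]
If $\tau=T_1$, then $\Delta(\tau)\le\beta(q^{-1}-1)\delta_1$. If $\tau=T$, then $\Delta(\tau)\le2\gamma\delta_N+\Xi+\beta\delta_{N-1}$. By \eqref{q}, in all three cases
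\begin{equation}\label{short}
(\beta-1)\Delta(\tau)\le\frac d2(T-\tau)+C(\eps^{2/3}+\Xi).
\end{equation}

Let $\Lambda=\int_0^T[l_1(\beta,1)-l_1(u)]\,dt$ be the follower's saving relative to the pair $(\beta,1)$. Its integrand is at most $(\beta-1)(\beta-u_1)$ before $\tau$, and at most $-d$ after $\tau$. By \eqref{Xi} and \eqref{short},
\begin{equation}\label{saving}
\E^u\Lambda\le C\eps^{2/3}-\frac d2\,\E^u(T-\tau).
\end{equation}
On the other hand, the response $u_1\equiv\beta$ has $\Delta=0$. For this response Chebyshev's inequality gives
\[
\E^u\Lambda=-(1+\alpha)\E^u(T-\tau)\ge-C\sum_{k\le N}\delta_k\,\frac{\eps^2}{\delta_k^3}\ge-C\eps^{2/3}.
\]
Comparing with \eqref{saving}, every $\eta$-optimal response satisfies $\E^u(T-\tau)\le C(\eps^{2/3}+\eta)$. By \eqref{loss} and \eqref{short}, such a response gives
\[
J_2^\eps(u)-V_{\rm team}\le\E^u\Delta(\tau)+C\,\E^u(T-\tau)\le C(\eps^{2/3}+\eta).
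\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Concluding remarks}

Under {\bf(A1)}--{\bf(A3)} and with compact convex control domains, an accurate observation turns the game of \cite{ZS20} into a constrained control problem. All that remains of the follower's optimization is his option to fall back, at any time, on the minimax cost $w$.

The two injectivity hypotheses cannot simply be removed. Keep the running costs of Section 4, and either make $h$ constant or delete $u_1$ from the drift. The follower then always answers $u_1=1$, so $V_\eps^\pm=V_{\rm OL}>V_*$ for every $\eps$.

We have not treated controlled or degenerate diffusions, or observations of only a part of the state. Nor do we claim that an exact equilibrium exists for $\eps>0$. The rate $\eps^{2/3}$ is proved only for the game of Section 4 with $d>0$, and the rate under a binding constraint remains open.

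\end{document}
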